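# On a Hidden Additional Constraint in One-Shot Methods at a Period Doubling of the State Solver

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot methods advance a fixed point solver for the state equation, an adjoint solver and the design simultaneously. Their convergence theory assumes that the solver is contractive. We study analytic problems in which the optimization drives the design to the limit of this assumption and the solver loses stability through a simple eigenvalue $-1$. The iteration can then enforce an additional constraint that it was never given: the spectral radius of the solver's Jacobian must not exceed one. Consider a minimizer under this constraint that satisfies suitable regularity and second-order conditions, at which the period doubling is supercritical and the multiplier lies below an explicit threshold. From almost every starting point in a fixed neighborhood, and for all sufficiently small design step sizes $\tau$, the iterates converge to an orbit of period two whose designs are within $O(\tau^{1/2})$ of this minimizer. The inner product of the primal and the adjoint residual yields the multiplier. After simple modifications of solver and objective, the same mechanism imposes a prescribed contraction rate near every nondegenerate local minimizer with a real and simple dominant eigenvalue. It requires neither eigenvalue computations nor second derivatives.

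## 1 Introduction

Consider a design optimization task with a state $y\in\mathbb R^n$, a design $u\in\mathbb R^m$ and $p\ge0$ additional equality constraints,

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\quad h(y,u)=0,\tag{1}$$

where $G$ is one step of a given solver for the state equation. The single-step one-shot method performs one primal, one adjoint and one design step at a time. Griewank [12] analyzed the eigenvalues of this coupled iteration, and Hamdi and Griewank [13] provided an exact penalty function for it. Walther, Gauger and Richert [18] added an iteration for the multiplier of $h$, but left the convergence of the resulting full step iteration aside. Further results concern equality constraints [6], inequality constraints [10] and linear inverse problems [5]. The linear examples in [4] show that contraction of the solver and contraction of the coupled iteration are only loosely related.

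The convergence theory in these papers rests on a contractive solver. This is itself a constraint on the design, and it is not handed to the optimizer. For example, the largest stable step of an explicit pseudo time stepping scheme depends on the design. If the optimization lowers it too far, an eigenvalue of $G_y$ may leave the unit disk through $-1$. One would then expect the method to break down, since the linearized primal and adjoint iterations are both unstable.

In the present paper, we show that under explicit conditions the iteration instead solves

$$\min_{y,u} f(y,u)\quad\text{s.t.}\quad G(y,u)=y,\quad h(y,u)=0,\quad \rho\big(G_y(y,u)\big)\le1,\tag{2}$$

where $\rho$ denotes the spectral radius. We assume analytic data, a simple eigenvalue $-1$ whose mode is excited by the design, a supercritical period doubling, and a regular Karush-Kuhn-Tucker (KKT) point whose multiplier $\nu^*$ for the last constraint lies below an explicit threshold. Let $\tau$ be the design step size. For almost every starting point in a neighborhood that does not depend on $\tau$, and for $\tau$ small enough, the iterates converge to an orbit of period two on which

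$$u_k=u^*+O(\tau^{1/2}),\qquad -\tfrac14(\lambda_{k+1}-\lambda_k)^\top(y_{k+1}-y_k)=\nu^*+O(\tau^{1/2}).$$

Here $\lambda_k$ is the adjoint. The primal residual is of order $\tau^{1/4}$ and the adjoint residual of order $\tau^{-1/4}$. Thus, besides the multiplier iteration introduced in [18], the method develops a further one on its own. Smaller design steps do not remove this effect. It can also be exploited to impose a bound $\rho(G_y)\le\bar\rho<1$ near nondegenerate minimizers with a real and simple dominant eigenvalue.

The closest known phenomenon is the edge of stability of gradient descent [8]. Damian, Nichani and Lee [9] showed, over a finite horizon and under assumptions along the trajectory, that oscillations make gradient descent follow a projected descent under a curvature constraint. The idea that an oscillation can act as a multiplier is theirs. Continuous models are developed in [3, 7], and orbits of period two are studied in [11, 15]. In that setting, the instability belongs to the optimizer and disappears when its step size is reduced. Here it belongs to the state solver, persists as $\tau\to0$, and is counteracted by an adjoint that becomes unbounded in this limit. Feedback laws designed to tune a system to a bifurcation appear in [16], and an explicit penalty on the solver's Jacobian is used in [2]. We are not aware of an earlier convergence result for one-shot iterations at the stability boundary of the solver.

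Section 2 states the iteration and the assumptions. Section 3 determines where the iteration can come to rest. A normal form is derived in Section 4 and used in Section 5 to prove convergence. Section 6 shows how the hypotheses can be met by a choice of parameters and gives an example. Section 7 concludes.

## 2 Problem Statement

With the shifted Lagrangian $N=f+G^\top\lambda+h^\top\mu$, symmetric positive definite matrices $B$ and $\check B$, and $\tau>0$, we consider

$$\begin{aligned}
y_{k+1}&=G(y_k,u_k)&&\text{(primal iteration)}\\
u_{k+1}&=u_k-\tau B^{-1}N_u(y_k,u_k,\lambda_k,\mu_k)^\top&&\text{(design iteration)}\\
\lambda_{k+1}&=N_y(y_k,u_k,\lambda_k,\mu_k)^\top&&\text{(adjoint iteration)}\\
\mu_{k+1}&=\mu_k+\tau\check B^{-1}h(y_k,u_k)&&\text{(multiplier iteration).}
\end{aligned}\tag{3}$$

This is the iteration of [18] with the preconditioners $B/\tau$ and $-\check B/\tau$. The sign matters: with a descent step in $\mu$, the Jacobian has an eigenvalue larger than one already for $f=u^2/2$ and $h=u$. Setting $v=(u,\mu)$ and $D=\operatorname{diag}(B^{-1},-\check B^{-1})$, we have $v_{k+1}=v_k-\tau DN_v^\top$. Functions of $u$ are also regarded as functions of $v$. We usually drop the index $k$ and mark the next iterate by a superscript $+$.

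**Assumption 2.1** (Basic Properties). *The functions $f$, $G$ and $h$ are real analytic. On an open set of designs, $y(u)$ is an analytic branch of fixed points of $G(\cdot,u)$, and $1$ is not an eigenvalue of $A(u)=G_y(y(u),u)$.*

Let $\lambda(v)$ be the solution of $\lambda=N_y^\top$ at $y=y(v)$. Derivatives without arguments are evaluated at $(y(v),v,\lambda(v))$. The reduced Lagrangian

$$\ell(v)=f(y(u),u)+h(y(u),u)^\top\mu$$

satisfies $\nabla\ell=N_v^\top$.

**Assumption 2.2** (Critical Eigenvalue). *The matrix $A(u)$ has an algebraically simple eigenvalue $\theta(u)<0$ with analytic right and left eigenvectors $\phi$ and $w$, where $w^\top\phi=1$. All other eigenvalues have modulus less than one.*

Except in Section 3, both assumptions are in force for the problem to which (3) is applied. With $\sigma=\log(-\theta)$, the last constraint in (2) reads $\sigma\le0$. On the boundary $\mathcal E=\{v:\sigma=0,\ \nabla\sigma\ne0\}$, we define the projected flow

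$$\dot v=R(v)\equiv-D(\nabla\ell+\nu\nabla\sigma),\qquad \nu=-\frac{\nabla\sigma^\top D\nabla\ell}{\kappa},\qquad \kappa=\nabla\sigma^\top D\nabla\sigma.\tag{4}$$

Since $\sigma$ does not depend on $\mu$, one has $\kappa>0$. The field $R$ is tangent to $\mathcal E$. Its zeros $v^*$ with $\nu^*=\nu(v^*)>0$ are KKT points of (2).

Let $J$ be the Jacobian of $u\mapsto h(y(u),u)$. We call such a KKT point *regular* if the rows of $J$ and $\nabla_u\sigma^\top$ are linearly independent and $H=\nabla^2_{uu}(\ell+\nu^*\sigma)$ is positive definite on $(\nabla_u\sigma)^\perp$. For $p=0$, this is the usual second-order sufficient condition. For $p>0$ it is stronger, and Section 6 removes the difference.

Near $\mathcal E$, we set $\psi=(\theta^2I-A)^{-1}G_{yy}[\phi,\phi]$ and

$$c=w^\top\!\Big(\tfrac16G_{yyy}[\phi,\phi,\phi]+\tfrac12G_{yy}[\phi,\psi]\Big),\qquad q=\phi^\top N_{yy}\phi,\qquad\gamma=\tfrac12w^\top G_uB^{-1}G_u^\top w.\tag{5}$$

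On $\mathcal E$, the number $c$ is the classical normal form coefficient of the period doubling, which is supercritical for $c>0$, see [14]. A point of $\mathcal E$ is called *capturing* if

$$\gamma>0,\qquad c>0,\qquad 0<\nu<\frac q{2c}.\tag{6}$$

## 3 Correspondence Condition

We first ask where the design can come to rest if the state converges but the adjoint is allowed to grow. Only Assumption 2.1 is needed. Write $\hat y=y-y(v)$ and $\partial_j=\partial/\partial v_j$.

**Proposition 3.1** (Correspondence condition). *For each $\tau$ in a sequence tending to zero, let an orbit of (3) be given. Suppose that, uniformly in $k$, one has $v_k\to v^*$, $\hat y_k\to0$ and $\tau\|\lambda_k\|^2\to0$, and that $\|\lambda_k\|\,\|\hat y_k\|$ remains bounded. Then there is a matrix $M$ such that, at $v^*$,*

$$M=A^\top MA^\top\qquad\text{and}\qquad\partial_j\ell+\operatorname{tr}(M^\top\partial_jA)=0\quad\text{for all }j.\tag{7}$$

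*Proof.* Since $v^+-v=O(\tau(1+\|\lambda\|))$, one obtains with $A=A(v^*)$

$$\hat y^+=A\hat y+o(\|\hat y\|)+O(\tau(1+\|\lambda\|)),\qquad\lambda^+=A^\top\lambda+o(\|\lambda\|)+O(1).$$

Hence $\lambda^+(\hat y^+)^\top=A^\top\lambda\hat y^\top A^\top+o(1)$. Let $M_\tau$ be an accumulation point of the arithmetic means of $\lambda_k\hat y_k^\top$, and let $M$ be an accumulation point of the $M_\tau$. Then $M=A^\top MA^\top$.

Next, differentiate $N(y(v)+\hat y,v,\lambda)-\lambda^\top y(v)$ with respect to $v_j$ for fixed $\hat y$ and $\lambda$. This gives

$$N_{v_j}(y,v,\lambda)+(\lambda^+-\lambda)^\top\partial_jy(v)=\partial_j\ell(v)+\lambda^\top\partial_jA(v)\hat y+E_1(\hat y,v)+\lambda^\top E_2(\hat y,v)\tag{8}$$

with analytic functions $E_1=O(\|\hat y\|)$ and $E_2=O(\|\hat y\|^2)$. The first term on the left has mean zero, because $N_v^\top=-(\tau D)^{-1}(v^+-v)$. By summation by parts, the mean of the second term is $O(\sup_k\|\lambda_k\|\,\sup_k\|v_{k+1}-v_k\|)=o(1)$. The last two terms on the right are $o(1)$ as well, which proves (7). □

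The eigenvalues of the map $M\mapsto A^\top MA^\top$ are the products of two eigenvalues of $A$. If $\rho(A)<1$, then $M=0$ and $v^*$ is a KKT point of (1). If Assumption 2.2 holds and $\sigma(v^*)=0$, then $M=-\nu w\phi^\top$ for some $\nu\in\mathbb R$. Since $w^\top\partial_jA\,\phi=\partial_j\theta=-\partial_j\sigma$, condition (7) becomes $\nabla\ell+\nu\nabla\sigma=0$. This is the stationarity condition of (2).

The correspondence can fail for a complex pair of eigenvalues. Let $A(u)$ be $1+u$ times a plane rotation by an angle in $(0,\pi)$. At $u=0$, the solutions of $M=A^\top MA^\top$ are the symmetric matrices with trace zero. They annihilate $\partial_uA$, although the spectral radius has a nonzero derivative. For this reason we concentrate on a real critical eigenvalue.

## 4 The Normal Form of the Coupled Iteration

Let $\mathcal O\subset\mathcal E$ be a compact set on which $c$, $q$ and $\gamma$ are positive, and fix a constant $\bar r$ that exceeds $2\sqrt{q/\gamma}$ on $\mathcal O$. In this section, $v$ ranges over a small neighborhood of $\mathcal O$. Constants denoted by $C$ or implied by $O(\cdot)$ depend neither on $\tau$ nor on the iterate. We set $\varepsilon=\tau^{1/2}$.

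While the design is on the stable side, the oscillation of the state may become exponentially small. It therefore has to be measured from an exponentially accurate reference. The following construction goes back to Neishtadt [17]. For the resulting delay of a period doubling, see [1].

**Lemma 4.1** (Slow manifold). *There are $\delta_0>0$ and a complex neighborhood of $\mathcal O$ on which, for small $\tau$, there exist holomorphic functions $Y$ and $\Lambda$ with the following properties. They are real for real $v$ and differ from $y(\cdot)$ and $\lambda(\cdot)$ by $O(\tau)$ in the $C^1$ norm. One step of (3) maps $(Y(v),v,\Lambda(v))$ to a point $(\tilde y,\tilde v,\tilde\lambda)$ with*

$$(\tilde y,\tilde\lambda)=(Y(\tilde v),\Lambda(\tilde v))+O(e^{-2\delta_0/\tau}).$$

*Proof.* Write (3) as $W^+=\Phi(W,v)$, $v^+=v+\tau\Psi(W,v)$ with $W=(y,\lambda)$, and let $W_0=(y(\cdot),\lambda(\cdot))$. The matrix $\Phi_W(W_0,v)$ is block triangular with diagonal blocks $A$ and $A^\top$. Hence we can define

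$$\Delta_j(v)=\Phi(W_j(v),v)-W_j\big(v+\tau\Psi(W_j(v),v)\big),\qquad\Gamma_j=(I-\Phi_W(W_0,\cdot))^{-1}\Delta_j,$$

and $W_{j+1}=W_j+\Gamma_j$. Let $\Omega_j$ be the complex neighborhood of $\mathcal O$ of radius $2\varrho-jC_0\tau$, where $\varrho>0$ is small and fixed and $jC_0\tau\le\varrho$. We show by induction that $\|\Delta_j\|\le2^{-j}C\tau$ on $\Omega_j$. This is clear for $j=0$.

The induction hypothesis gives $W_j-W_0=O(\tau)$ on $\Omega_j$. For large $C_0$, the shifted arguments of points of $\Omega_{j+1}$ have distance at least $C_0\tau/2$ from the boundary of $\Omega_j$. There, Cauchy's estimate yields $W_j'=O(1)$ and $\|\Gamma_j'\|\le C\|\Delta_j\|_{\Omega_j}/(C_0\tau)$. In the expansion of $\Delta_{j+1}$, the terms $\Delta_j+\Phi_W(W_0,\cdot)\Gamma_j-\Gamma_j$ cancel. Consequently,

$$\|\Delta_{j+1}\|_{\Omega_{j+1}}\le C(\tau+1/C_0)\|\Delta_j\|_{\Omega_j}\le\tfrac12\|\Delta_j\|_{\Omega_j}$$

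for large $C_0$ and small $\tau$. Take $(Y,\Lambda)=W_j$ with $j=\lfloor\varrho/(C_0\tau)\rfloor$. Cauchy's estimate gives the $C^1$ bound on the neighborhood of radius $\varrho/2$. □

With $\chi=(\theta^2I-A^\top)^{-1}G_{yy}[\phi,\cdot]^\top w$, we introduce coordinates $(a,z,b,\zeta)$ and a corrected variable $\bar v$ by

$$\begin{aligned}
\xi&\equiv y-Y(v)=a\phi+\tfrac12a^2\psi+z,&&w^\top z=0,\\
\eta&\equiv\varepsilon(\lambda-\Lambda(v))=bw+ab\chi+\zeta,&&\phi^\top\zeta=0,\\
\bar v&\equiv v+\varepsilon b\,(\theta-1)^{-1}DG_v^\top w.
\end{aligned}\tag{9}$$

They are well defined for small $\xi$. Let $\Pi=I-\phi w^\top$, and let $\rho_1<1$ exceed $\rho(A\Pi)$ near $\mathcal O$. We measure $z$ in the norm whose square is $\sum_{j\ge0}\rho_1^{-2j}\|(A\Pi)^jz\|_2^2$, and $\zeta$ in the corresponding norm for the transposed matrix. These norms are Lipschitz continuous in $v$, and they satisfy $\|Az\|\le\rho_1\|z\|$ and $\|A^\top\zeta\|\le\rho_1\|\zeta\|$. Finally, set

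$$P=|a|^3+\varepsilon|a|,\qquad Q=|a^2b|+\varepsilon|a|,\qquad\omega=|a|+\varepsilon+|\sigma(v)|.$$

**Proposition 4.2** (Normal form). *Suppose that $\omega$ is small and*

$$\|z\|,\|\zeta\|\le|a|,\qquad|b|\le\bar r|a|,\qquad|a|\ge e^{-\delta_0/\tau}.\tag{10}$$

*Then, for real as well as complex iterates,*

$$\begin{aligned}
a^+&=\theta(a-ca^3-\varepsilon\gamma b)+O\big(\omega(P+\|z\|)+\varepsilon\|\zeta\|\big),\\
b^+&=\theta(b-3ca^2b-\varepsilon qa)+O\big(\omega(Q+\|\zeta\|)+(|b|+\varepsilon)\|z\|\big),\\
z^+&=Az+O(P+\omega\|z\|),\\
\zeta^+&=A^\top\zeta+O(Q+\omega\|\zeta\|+|b|\,\|z\|),\\
\bar v^+&=\bar v-D(\varepsilon^2\nabla\ell-\varepsilon ab\nabla\sigma)+\varepsilon\,O\big(\omega(\varepsilon+|ab|)+|b|\,\|z\|+\|\zeta\|\big).
\end{aligned}\tag{11}$$

*Proof.* Since $N$ is affine in $\lambda$,

$$v^+=v-\varepsilon^2D\nabla\ell-\varepsilon DG_v(y(v)+\xi,v)^\top\eta+O(\varepsilon^2\omega).$$

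With $\tilde v$ from Lemma 4.1, one has $v^+-\tilde v=-\varepsilon DG_v^\top\eta+O(\varepsilon\omega|a|)$. The defect in that lemma is $O(\varepsilon^2|a|)$ by (10). Subtracting the step from $(Y(v),v,\Lambda(v))$ therefore gives

$$\begin{aligned}
\xi^+&=G(y(v)+\xi,v)-y(v)+\varepsilon y'(v)DG_v^\top\eta+O(\varepsilon\omega|a|),\\
\eta^+&=G_y(y(v)+\xi,v)^\top\eta+\varepsilon N_{yy}\xi+O(\varepsilon\omega|a|).
\end{aligned}$$

As $v^+-v=O(\varepsilon\omega)$, we may decompose $\xi^+$ and $\eta^+$ using $\phi,\psi,w,\chi$ at $v$ instead of $v^+$. This causes another error $O(\varepsilon\omega|a|)$.

Let $g_3$ be the vector in parentheses in (5). Taylor expansion and the identity $A\psi+G_{yy}[\phi,\phi]=\theta^2\psi$ yield

$$\xi^+=\theta a\phi+\tfrac12(\theta a)^2\psi+Az+a^3g_3+\varepsilon b\,y'DG_v^\top w+O(\omega P+|a|\,\|z\|+\varepsilon\|\zeta\|).$$

Multiply by $w^\top$, and use $w^\top y'=w^\top G_v/(1-\theta)$ and $\theta=-1+O(\omega)$. This gives the first line of (11), and the remaining component gives the third.

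In the same way, $A^\top\chi+G_{yy}[\phi,\cdot]^\top w=\theta^2\chi$ yields

$$\eta^+=\theta b(w+\theta a\chi)+A^\top\zeta+a^2b\,\tilde g_3+\varepsilon aN_{yy}\phi+O\big(\omega(Q+\|\zeta\|)+(|b|+\varepsilon)\|z\|\big),$$

where

$$\phi^\top\tilde g_3=\chi^\top G_{yy}[\phi,\phi]+\tfrac12w^\top G_{yy}[\phi,\psi]+\tfrac12w^\top G_{yyy}[\phi,\phi,\phi].$$

By the definitions of $\chi$ and $\psi$, the first term equals $w^\top G_{yy}[\phi,\psi]$. Hence $\phi^\top\tilde g_3=3c$. Replacing $\theta a$ by $a^+$ in front of $\chi$ stays within the stated error. This proves the second and the fourth line.

Finally,

$$G_v(y(v)+\xi,v)^\top\eta=bG_v^\top w+ab\big(G_v^\top\chi+G_{yv}[\phi,\cdot]^\top w\big)+O(|a^2b|+|b|\,\|z\|+\|\zeta\|).$$

Since $(\theta^2I-A)^{-1}G_v=y'+O(\omega)$, the coefficient of $ab$ is $\nabla\theta+O(\omega)=-\nabla\sigma+O(\omega)$. The correction in $\bar v$ cancels the term $\varepsilon bDG_v^\top w$ up to $\varepsilon\,O(|b^+-\theta b|+\varepsilon\omega|a|)$. This gives the last line. □

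Let $\pi$ be the projection onto $\mathcal E$ along the trajectories of the vector field $D\nabla\sigma$. It is analytic near $\mathcal E$ because $\kappa>0$. We define

$$x=\frac{a^2}\varepsilon,\qquad r=-\frac ba,\qquad S=\frac{\sigma(\bar v)}\varepsilon,\qquad X=(x,r,S),\qquad\vartheta=\pi(\bar v).\tag{12}$$

For a constant $K$, a real iterate with $a\ne0$ is called *admissible* if

$$\|z\|\le KP,\qquad\|\zeta\|\le KQ,\qquad0\le r\le\bar r.\tag{13}$$

**Proposition 4.3** (Reduced iteration). *There is a constant $K$ with the following property. If an iterate is admissible, $\omega$ is small and $|a|\ge e^{-\delta_0/\tau}$, then the next iterate is admissible, $a$ changes its sign, and*

$$\begin{aligned}
\log x^+&=\log x+2\varepsilon\big[S-cx+\gamma r+O(\omega(1+|x|))\big],\\
r^+&=r+\varepsilon\big[q-2cxr-\gamma r^2+O(\omega(1+|xr|))\big],\\
S^+&=S+\varepsilon\big[\kappa(\nu-xr)+O(\omega(1+|xr|))\big],\\
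\vartheta^+&=\vartheta+\varepsilon^2\big[R(\vartheta)+O(\omega(1+|xr|))\big],
\end{aligned}\tag{14}$$

*with all coefficients evaluated at $\vartheta$. The relations (14) also hold for any other fixed value of $K$ and for complex iterates with $|r|\le\bar r$.*

*Proof.* Fix $\rho_2\in(\rho_1,1)$. Under (10), the inequality $\|z\|\le KP$ implies $(|b|+\varepsilon)\|z\|=O(K\omega Q)$. We choose first $K$ large and then $\omega$ small. Then (11) shows, under (10) alone, that

$$\|z^+\|\le\rho_2\max\{\|z\|,KP\},\qquad\|\zeta^+\|\le\rho_2\max\{\|\zeta\|,KQ\}\ \text{ if }\|z\|\le KP.\tag{15}$$

Moreover, $a^+=-(1+O(\omega))a$, so that $P^+=(1+O(\omega))P$. If the first two inequalities in (13) hold, then also $Q^+=(1+O(\omega))Q$. Hence these two inequalities are preserved, and they are strict after one step. For small $\omega$, they imply the first condition in (10).

Inserting them into (11) gives

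$$\begin{aligned}
a^+/(\theta a)&=1-\varepsilon cx+\varepsilon\gamma r+O(\varepsilon\omega(1+|x|)),\\
-b^+/(\theta a)&=r-3\varepsilon cxr+\varepsilon q+O(\varepsilon\omega(1+|xr|)),\\
\bar v^+&=\bar v-\varepsilon^2\big[D(\nabla\ell+xr\nabla\sigma)+O(\omega(1+|xr|))\big].
\end{aligned}$$

Note that $\varepsilon(1+|x|)=O(\omega)$, $\sigma(v)=\varepsilon S+O(\varepsilon\omega)$ and $v-\vartheta=O(\omega)$. The first two lines of (14) follow by taking the logarithm and the quotient. The last two follow by applying $\sigma$ and $\pi$, since $\pi'D\nabla\sigma=0$ and $-\pi'D\nabla\ell=R$ on $\mathcal E$.

It remains to bound $r^+$ for a real iterate. The second line of (14) gives $r^+\ge(1-C\omega)r+\varepsilon q/2>0$ and $r^+\le r+\varepsilon(2q-\gamma r^2)$. For small $\varepsilon$, the last expression is increasing in $r\in[0,\bar r]$, and it is less than $\bar r$ at $r=\bar r$. □

In the equation for $\bar v$, the product $xr=-ab/\varepsilon$ occupies the place of a multiplier for the constraint $\sigma\le0$.

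## 5 Convergence of the Full Step Iteration

For fixed $\vartheta$, the first three lines of (14) are a perturbed Euler scheme for

$$x'=2x(S-cx+\gamma r),\qquad r'=q-2cxr-\gamma r^2,\qquad S'=\kappa(\nu-xr).\tag{16}$$

At a capturing point, this system has the equilibrium $X_*=X_*(\vartheta)$ given by

$$r_*=\sqrt{(q-2c\nu)/\gamma},\qquad x_*=\nu/r_*,\qquad S_*=(3c\nu-q)/r_*.\tag{17}$$

**Proposition 5.1** (Descent condition). *At a capturing point, every solution of (16) that starts in $\{x>0,\ r\ge0\}$ converges to $X_*$, and the linearization at $X_*$ is asymptotically stable. The linearization of (4) on $\mathcal E$ at a regular KKT point is asymptotically stable as well.*

*Proof.* Since $r'=q>0$ at $r=0$, we may assume that $r>0$. Consider the merit function

$$V=\frac{(S-S_*)^2}\kappa+xr-\nu\log(xr)+\frac\gamma{4c}(r-r_*)^2+\frac q{2cr_*}(r-r_*\log r).$$

Its first three terms have the Lotka-Volterra form that also appears in [9]. Its sublevel sets are compact subsets of $\{x>0,\ r>0\}$. With $e_1=xr-\nu$ and $e_2=r-r_*$, system (16) reads

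$$S'=-\kappa e_1,\qquad r'=-2ce_1-\gamma(r+r_*)e_2,$$

$$(\log(xr))'=2(S-S_*)-\frac{4c}re_1+\Big(\gamma-\frac{q-4c\nu}{rr_*}\Big)e_2.$$

Using $q-2c\nu=\gamma r_*^2$, one obtains

$$\begin{aligned}
V'&=-\frac{4c}re_1^2-\frac{2\gamma r_*}re_1e_2-\frac\gamma{2c}(r+r_*)\Big(\gamma+\frac q{rr_*}\Big)e_2^2\\
&\le-\frac1r\Big(4ce_1^2+2\gamma r_*e_1e_2+\frac{\gamma^2r_*^2}{2c}e_2^2\Big).
\end{aligned}$$

The quadratic form in parentheses is positive definite, and $e_1\equiv e_2\equiv0$ forces $S=S_*$. LaSalle's invariance principle gives convergence. The same argument applies to the linearization and the quadratic part of $V$.

The linearization of (4) is

$$B\,\delta\dot u=-H\delta u-J^\top\delta\mu-\delta\nu\,\nabla_u\sigma,\qquad\check B\,\delta\dot\mu=J\delta u,\qquad\nabla_u\sigma^\top\delta u=0.$$

Hence $\delta u^\top B\delta u+\delta\mu^\top\check B\delta\mu$ has the derivative $-2\delta u^\top H\delta u$. If $\delta u\equiv0$, then $\delta\mu=0$ by linear independence. LaSalle's principle applies again. □

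For $\hat v\in\mathcal O$, let $\mathcal N_\delta(\hat v)$ be the set of all $(y,v)$ with $\|y-y(v)\|<\delta$ and $\|v-\hat v\|<\delta$. It contains designs on both sides of the stability boundary. From now on, $C$ is also independent of $\delta$.

**Lemma 5.2** (Initial phase). *Let $\delta$ be small. For almost every $(y_0,v_0)\in\mathcal N_\delta(\hat v)$ and every $\lambda_0$, there are $k_0$ and $a_{\min}>0$ such that the following holds for all sufficiently small $\tau$. The iterate $k_0$ is admissible with $a_{\min}^2\le a^2\le C\delta$, and $\|v_k-\hat v\|<\delta$ for $k\le k_0$.*

*Proof.* For fixed $k$ and $\tau\to0$, the iterate converges to that of the frozen iteration with $\tau=0$, $v=v_0$, $Y=y(\cdot)$ and $\Lambda=\lambda(\cdot)$. We examine this iteration.

Consider the cone $\mathcal C=\{\xi:\|\Pi\xi\|\le\frac12|w^\top\xi|\}$. For $\xi=O(\delta)$, the Jacobian of the solver is $A+O(\delta)$. Outside $\mathcal C$, each step therefore reduces $\|\Pi\xi\|$ at least by the factor $\rho_2$. An orbit that never enters $\mathcal C\setminus\{0\}$ is thus $O(\delta\rho_2^k)$. If two such orbits started on one line parallel to $\phi$, their difference would remain in $\mathcal C$, and the modulus of its product with $w^\top$ would be multiplied by at least $1-C\delta>\rho_2$ in each step. This is impossible. By Fubini's theorem, the starting points of these orbits form a null set.

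Every other orbit reaches a point with $\|z\|<|a|$ and $0<|a|\le C\delta$. For any fixed number of further steps, $b$ and $\zeta$ are $O(\varepsilon)$. Hence (11) and (15) pass to the limit $\tau\to0$ after the relations for $b$ and $\zeta$ are divided by $\varepsilon$. We denote the limits of $\zeta/\varepsilon$, $Q/\varepsilon$ and $r/\varepsilon$ by $\hat\zeta$, $\hat Q$ and $\hat r$.

As long as $\|z\|\ge KP$, the norm of $z$ decreases by the factor $\rho_2$, whereas $|a|$ changes by a factor $1+O(\omega)$. Thus $\|z\|<|a|$ persists, and $\|z\|<KP$ holds from some step on. To see that $\omega$ remains small, note that

$$\log|a^+|-\log|a|\le\sigma-\tfrac12ca^2+C\omega\|z\|/|a|.$$

The last term decays geometrically while $\|z\|\ge KP$, and it is at most $ca^2/4$ afterwards. Since $\sigma=O(\delta)$, this gives $a^2\le C\delta$ throughout.

Because $\hat Q\ge|a|$, the same reasoning shows that $\|\hat\zeta\|<K\hat Q$ from some step on. Then (14) gives

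$$\hat r^+=\hat r+q-2ca^2\hat r+O(\omega(1+a^2|\hat r|)).$$

While $\hat r\le0$, it increases by at least $q/2$ in each step. Hence $\hat r>0$ at some step $k_0$. All inequalities are strict, so the iterate $k_0$ is admissible for small $\tau$. □

At this stage, $x$ and $|S|$ may still be of order $1/\varepsilon$. The next result brings them into a bounded region.

**Proposition 5.3** (Capture). *Let $\hat v\in\mathcal O$ be capturing. There is a compact set $\mathcal K\subset\{x>0,\ r\ge0\}$ such that the following holds for small $\delta$, the starting points of Lemma 5.2 and sufficiently small $\tau$. Some admissible iterate satisfies $X\in\mathcal K$, and up to this iterate $\|v-\hat v\|\le C\delta$.*

*Proof.* We measure time by $t=\varepsilon(k-k_0)$ and write $S'=(S^+-S)/\varepsilon$, and likewise for other quantities. Fix a small $\omega_0>0$. As long as

$$\omega+\|v-\hat v\|\le\omega_0\qquad\text{and}\qquad|a|\ge e^{-\delta_0/\tau},\tag{18}$$

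the iterates are admissible, and (14) holds with the coefficients at $\hat v$ and with $\omega_0$ in place of $\omega$. One step changes $x$ by at most a factor two and $S$ by at most one.

*A priori bounds.* We have $r'\le2q-cxr$ and $0\le r\le\bar r$. Hence the sum of $\varepsilon xr$ over any time interval of length $t$ is at most $C(1+t)$. Over such an interval,

$$|\Delta S|\le C(1+t),\qquad\|\Delta\bar v\|\le C\varepsilon(1+t).\tag{19}$$

Let $T$ be any constant. Up to the time $T\delta/\varepsilon$, this gives $\|v-\hat v\|\le C(1+T)\delta$. Since $x$ decreases whenever $cx>2S+C$, it also gives $a^2\le C(1+T)\delta$. Furthermore, $|a|\ge a_{\min}2^{-T\delta/\tau}$. By induction, (18) holds up to that time if $\delta$ and then $\tau$ are small enough. The value $S_0$ of $S$ at $t=0$ is $O(\delta/\varepsilon)$. It therefore suffices to reach $\mathcal K$ within the time $C(1+|S_0|)$, assuming (18).

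*Choice of constants.* Choose $x_1>0$ such that $S'\ge\kappa\nu/2$ for $x\le x_1$. For every fixed number $s$,

$$(S-sr)'=\kappa\nu-sq+s\gamma r^2-(\kappa-2cs)xr+O(\omega_0(1+xr)).\tag{20}$$

By (6), we can take $\kappa\nu/q<s<\kappa/(2c)$. Then there are $x_2\ge x_1$ and $\delta_1>0$ such that $(S-sr)'\le-\delta_1$ for $x\ge x_2$. Finally, choose $S_1\ge1$ such that

$$(\log x)'\ge1\ \text{ if }S\ge S_1\text{ and }x\le2x_2,\qquad(\log x)'\le-cx\ \text{ if }S\le-S_1.$$

Note that $(\log x)'\le-cx$ implies $(1/x)'\ge c$.

*First phase.* We show that the set $\{x\ge x_1,\ S\ge-S_1\}$ is reached. Initially, $x\ge a_{\min}^2/\varepsilon\ge x_1$. Outside this set, $x\ge x_1$ implies $(1/x)'\ge c$. Unless the set is reached earlier, $x$ therefore enters $[x_1/2,x_1)$ within a bounded time. While $x<x_1$, one has $S'\ge\kappa\nu/2$ and $(\log x)'\ge2S-C$. After a further time $t$, this yields

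$$\log x\ge\log(x_1/2)-C(1+|S_0|)t+\kappa\nu t^2/2.$$

Thus $x$ returns to $[x_1,\infty)$ within the time $C(1+|S_0|)$. In the returning step $x$ increases, so $S>-S_1$ before this step, and $S$ increases as well. The set is therefore reached. By (19), $|S|\le C(1+|S_0|)$ at that moment.

*Second phase.* As long as $S\ge S_1$, the variable $x$ reaches $[x_2,\infty)$ within a bounded time and stays there. Then $S-sr$ decreases at least at the rate $\delta_1$. Hence $\{x\ge x_1,\ |S|\le S_1\}$ is reached within the time $C(1+|S_0|)$.

*Third phase.* During the next unit of time, (19) gives $|S|\le S_2$ for a constant $S_2$. Choose $x_3\ge\max\{2x_1,2/c\}$ such that $(\log x)'\le-cx$ for $x\ge x_3$ and $S\le S_2$. Within this unit of time, $X$ reaches

$$\mathcal K=[x_1,x_3]\times[0,\bar r]\times[-S_2,S_2].\qquad\square$$

We can now prove the main result.

**Theorem 5.4** (Convergence). *Suppose that Assumptions 2.1 and 2.2 hold. Let $v^*$ be a regular KKT point of (2), and let $v(t)$, $t\ge0$, be a solution of (4) that tends to $v^*$, for example $v(t)\equiv v^*$. Assume that $v^*$ and all points $v(t)$ are capturing. Let $\delta>0$ be sufficiently small.*

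*Then, for almost every $(y_0,v_0)\in\mathcal N_\delta(v(0))$ and every $\lambda_0\in\mathbb R^n$, there is $\tau_0>0$ such that the following holds for $0<\tau<\tau_0$. The iterates of (3) satisfy $|\sigma(v_k)|\le C\delta$ for all $k$. They converge R-linearly to an asymptotically stable orbit of period two, which does not depend on the starting point. On this orbit, as $\tau\to0$,*

$$\begin{gathered}
v_k=v^*+O(\tau^{1/2}),\qquad\rho(A(u_k))=1+\tau^{1/2}\big(S_*(v^*)+o(1)\big),\\
\|y_{k+1}-y_k\|\asymp\tau^{1/4},\qquad\|\lambda_{k+1}-\lambda_k\|\asymp\tau^{-1/4},\\
-\tfrac14(\lambda_{k+1}-\lambda_k)^\top(y_{k+1}-y_k)=\nu^*+O(\tau^{1/2}).
\end{gathered}\tag{21}$$

*Proof. Motion along the boundary.* Let $\mathcal O\subset\mathcal E$ be a compact neighborhood of the closure of the curve $v(t)$ that consists of capturing points. By Proposition 5.3, some admissible iterate satisfies $X\in\mathcal K$ and $\|\vartheta-v(0)\|\le C\delta$. We enlarge $\mathcal K$ so that it contains a neighborhood of $X_*(\mathcal O)$.

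Let $\varsigma>0$ be small. By Proposition 5.1 and compactness, there is a time $t_1$ after which all solutions of (16) from $\mathcal K$ remain within $\varsigma/2$ of $X_*(\vartheta)$, uniformly for $\vartheta\in\mathcal O$. On compact subsets of $\{x>0\}$, one has $|a|\asymp\varepsilon^{1/2}$ and $\omega=O(\varepsilon^{1/2})$. Over $\lceil2t_1/\varepsilon\rceil$ steps, $\vartheta$ therefore moves by $O(\varepsilon)$, and Gronwall's lemma shows that $X$ follows (16) with an error $O(\varepsilon^{1/2})$. We restart this argument every $\lceil t_1/\varepsilon\rceil$ steps. After the first restart, $\|X-X_*(\vartheta)\|\le\varsigma$ holds as long as $\vartheta\in\mathcal O$.

By the last line of (14), $\vartheta$ then follows (4) with the time step $\tau$ and an error $O(\varepsilon^{1/2})$ on bounded time intervals. The point $v^*$ is asymptotically stable for (4). For small $\delta$, all solutions that start within $C\delta$ of $v(0)$ thus stay in a compact part of the interior of $\mathcal O$ and converge uniformly to $v^*$. Consequently, for small $\tau$, some admissible iterate lies in any prescribed neighborhood of $(\vartheta,X)=(v^*,X_*(v^*))$.

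*Contraction.* Near this point, we describe an iterate by the sign of $a$, by $\vartheta$ in an analytic chart of $\mathcal E$ centered at $v^*$, by $X$, and by $Z=\varepsilon^{-3/2}(z,\zeta)$ in analytic bases of $\ker w^\top$ and $\ker\phi^\top$. For each sign of $a$, one step is a holomorphic map in these coordinates.

Here $P,Q\asymp\varepsilon^{3/2}$. Hence (14) holds with $\omega=O(\varepsilon^{1/2})$ for $(\vartheta,X)$ in a fixed complex neighborhood and $Z$ in any fixed complex ball. By Cauchy's estimate, the derivatives of the remainders in the brackets of (14) are $O(\varepsilon^{1/2})$ as well. Moreover, (11) gives $Z^+=\mathcal AZ+O(1)$ even for $\|Z\|\le\varepsilon^{-1/2}$. The matrix $\mathcal A$ represents $A$ and $A^\top$ on the two kernels and does not depend on $Z$. For bounded $Z$, Cauchy's estimate thus yields $\partial Z^+/\partial Z=\mathcal A+O(\varepsilon^{1/2})$, and the other derivatives of $Z^+$ are bounded.

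For $\vartheta$ and $X$, we use Euclidean norms in which the two linearizations of Proposition 5.1 are strictly dissipative. For $Z$, we use the norms of Section 4 at $v^*$. Fix $K_0$ so large that $\|Z\|\le K_0$ is preserved by a step and holds for the admissible iterates considered here. In a small convex neighborhood of $(0,X_*(v^*))$, the difference of two iterates with $\|Z\|\le K_0$ and the same sign of $a$ satisfies, for some $\delta_2>0$,

$$\begin{aligned}
\|\Delta\vartheta^+\|&\le(1-\delta_2\varepsilon^2)\|\Delta\vartheta\|+C\varepsilon^{5/2}(\|\Delta X\|+\|\Delta Z\|),\\
\|\Delta X^+\|&\le(1-\delta_2\varepsilon)\|\Delta X\|+C\varepsilon\|\Delta\vartheta\|+C\varepsilon^{3/2}\|\Delta Z\|,\\
\|\Delta Z^+\|&\le\rho_2\|\Delta Z\|+C(\|\Delta\vartheta\|+\|\Delta X\|).
\end{aligned}$$

Take $K_1=4C/\delta_2$ and then $K_2$ large. For small $\tau$, one step contracts the norm

$$\max\{\|\Delta\vartheta\|,\ \|\Delta X\|/K_1,\ \|\Delta Z\|/K_2\}$$

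by the factor $1-\delta_2\tau/2$. At $(\vartheta,X)=(0,X_*(v^*))$, one step changes $\vartheta$ by $O(\varepsilon^{5/2})$ and $X$ by $O(\varepsilon^{3/2})$. Hence, for every small $\varsigma$ and sufficiently small $\tau$, the box

$$\|\vartheta\|\le\varsigma,\qquad\|X-X_*(v^*)\|\le K_1\varsigma,\qquad\|Z\|\le K_0$$

is mapped into its interior, while $a$ changes its sign. Banach's theorem, applied to two steps, gives a unique orbit of period two in the box. It is asymptotically stable and attracts the whole box linearly. The iterates enter the box by the first part of the proof. Since $\varsigma$ is arbitrary, the orbit satisfies $(\vartheta,X)\to(0,X_*(v^*))$ as $\tau\to0$. The bound $|\sigma(v_k)|\le C\delta$ follows from Proposition 5.3 up to the capture and from the boundedness of $S$ afterwards.

*Asymptotics.* The formula for $\rho(A)=e^\sigma$ follows from $S\to S_*$. On the orbit, $|a|\asymp|b|\asymp\varepsilon^{1/2}$, whereas $a^++a$, $b^++b$, $z$, $\zeta$ and $v^+-v$ are $O(\varepsilon^{3/2})$. By (9), the two points of the orbit have the form

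$$\hat y=\hat y_e\pm\big(a\phi+O(\varepsilon^{3/2})\big),\qquad\lambda=\lambda_e\pm\big(\varepsilon^{-1}bw+O(\varepsilon^{1/2})\big)$$

with $\hat y_e=O(\varepsilon)$ and $\lambda_e=O(1)$. This gives the sizes of the residuals and shows that their inner product is $-4xr+O(\varepsilon)$.

Now average (8) over the two points. The first term on the left has mean zero, and the second has mean $O(\varepsilon)$. The leading parts of $E_1$ and $\lambda^\top E_2$ change their sign from one point to the other, so the means of these terms are $O(\varepsilon)$. The mean of $\lambda\hat y^\top$ is $-xr\,w\phi^\top+O(\varepsilon)$. Hence

$$\nabla\ell(v)+xr\,\nabla\sigma(v)=O(\varepsilon),\qquad\sigma(v)=O(\varepsilon).$$

By regularity, the Jacobian of this system with respect to $(v,xr)$ is invertible at $(v^*,\nu^*)$. Since $(v,xr)\to(v^*,\nu^*)$, it follows that $(v,xr)=(v^*,\nu^*)+O(\varepsilon)$. This completes (21). □

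If $q>3c\nu^*$, then $S_*<0$. In this case the solver, run on its own, converges locally at the designs that the optimization returns. Under the hypotheses of the theorem, the violation of the hidden constraint is also arbitrarily small along the whole iteration if the start is close enough. This property is lost above the threshold in (6).

**Proposition 5.5** (Sharpness of the threshold). *Let $\gamma>0$, $c>0$ and $0<q<2c\nu$ at $\hat v\in\mathcal E$. Then there is $\delta>0$ such that, for almost every $(y_0,v_0)\in\mathcal N_\delta(\hat v)$, however close to $(y(\hat v),\hat v)$, every $\lambda_0$ and all sufficiently small $\tau$, some iterate satisfies $\sigma(v_k)\ge\delta$.*

*Proof.* Lemma 5.2 and the a priori bounds in the proof of Proposition 5.3 use only that $c$, $q$ and $\gamma$ are positive. Choose $\kappa/(2c)<s<\kappa\nu/q$. Then (20) gives $(S-sr)'\ge\delta_1$ for some $\delta_1>0$ and all admissible iterates that satisfy (18). Hence $S$ exceeds $2\delta/\varepsilon$ within a time $T\delta/\varepsilon$, where $T$ does not depend on $\delta$. □

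The threshold has a simple interpretation. For a fixed design with small $\sigma>0$, the solver has an orbit of period two with $a^2\sim\sigma/c$. The residual $G-y$ has mean zero on this orbit, so the mean of $f+h^\top\mu$ equals that of $N-\lambda^\top y$ with $\lambda=\lambda(v)$. This mean is $\ell+q\sigma/(2c)+o(\sigma)$. To first order, the solver thus adds the penalty $\frac q{2c}\max\{\sigma,0\}$, and (6) is the familiar condition for this penalty to be exact.

## 6 Choice of the Parameters $\alpha$ and $\beta$

We now use the mechanism deliberately. For $0<\bar\rho\le1$, consider (2) with the bound $\rho(G_y)\le\bar\rho$ and with analytic data. Let $u^*$ be a local minimizer at which this bound is active. Suppose that $A(u^*)$ has only one eigenvalue $\theta^*$ of modulus $\bar\rho$, and that $\theta^*$ is real, algebraically simple and different from $1$. We call $u^*$ *nondegenerate* if the usual conditions hold:

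- the reduced gradients of $h$ and $\rho(A)$ are linearly independent;
- the multiplier of the bound is positive;
- the Hessian of the reduced Lagrangian, including the bound, is positive definite on the common null space of these gradients.

If $\bar\rho<1$, we first double the state and replace the solver by

$$(y,\tilde y)\mapsto\Big(G(y,u),\ -\frac1{\theta^*}\big[G(y+\tilde y,u)-G(y,u)\big]\Big).\tag{22}$$

This requires only the sign of $\theta^*=\pm\bar\rho$. We denote the resulting state and solver again by $y$ and $G$. Next, we add a scalar design variable $\tilde u$, choose a vector $g$, and define

$$F=G+\tilde u\,g-y,\qquad\tilde G=y+\frac F{1+\beta\|F\|^2},\qquad\tilde h=\begin{pmatrix}h\\ \tilde u\end{pmatrix},\qquad\tilde f=f+\frac\alpha2\big(\|F\|^2+\|\tilde h\|^2\big).\tag{23}$$

The term weighted by $\alpha$ is the primal penalty used in [18]. Unlike there, $\beta$ damps large solver steps. One step of (3) for $(\tilde f,\tilde G,\tilde h)$ needs one evaluation of the original solver and one of its adjoint if $\bar\rho=1$, and two of each otherwise.

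**Corollary 6.1** (Prescribed contraction rate). *Let $u^*$ be a nondegenerate local minimizer as above. For almost every $g$, every sufficiently large $\beta$ and then every sufficiently large $\alpha$, the design $(u^*,0)$ and its multipliers form a regular and capturing KKT point for the data (23). Hence Theorem 5.4 applies with $v(t)\equiv v^*$, for arbitrary symmetric positive definite preconditioners.*

*Proof.* On the branch $\tilde y=0$, the Jacobian of (22) is $\operatorname{diag}(A,-A/\theta^*)$. Its spectral radius is $\rho(A)/\bar\rho$. At $u^*$, it has the simple eigenvalue $-1$, and all other eigenvalues lie inside the unit disk. It therefore suffices to treat $\bar\rho=1$ and $\theta^*=-1$, where Assumptions 2.1 and 2.2 hold locally.

Adding $\tilde u$ together with the constraint $\tilde u=0$ preserves nondegeneracy and $\nu^*$. If $w^\top g\ne0$, it ensures $\gamma>0$.

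Since $\tilde G=y+F-\beta\|F\|^2F+O(\|F\|^5)$, the parameter $\beta$ changes neither the fixed points nor the first two derivatives at them. In the direction $\phi$, one has $F=-2a\phi+O(a^2)$. Hence $c$ is replaced by $c+8\beta\|\phi\|^2$, which is positive for large $\beta$.

The penalty and its gradient vanish at the minimizer, so all multipliers remain the same. The coefficient $q$ increases by $\alpha(4\|\phi\|^2+\|h_y\phi\|^2)$, which gives (6) for large $\alpha$. The matrix $H$ increases by $\alpha J^\top J$, where $J$ now belongs to $\tilde h$. Since $H$ is positive definite on $\ker J\cap(\nabla_u\sigma)^\perp$, the sum is positive definite on $(\nabla_u\sigma)^\perp$ for large $\alpha$. □

**Example 6.2.** No modification is needed for

$$G(y,u)=uy(1-y),\qquad f(y,u)=\tfrac12\big(y-\tfrac23-d\big)^2,\qquad0<d<\tfrac13,$$

with $p=0$ and $B=1$. On the branch $y(u)=1-1/u$, one has $\theta=2-u$. The minimizer of (1) is $u=3/(1-3d)$, and that of (2) on this branch is $u^*=3$. At $u^*$,

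$$c=9,\qquad q=1+3d,\qquad\gamma=\tfrac2{81},\qquad\nu^*=\tfrac d9.$$

Thus $q-2c\nu^*=1+d>0$ and $3c\nu^*-q=-1$. By Theorem 5.4, for almost every start near $(y,u)=(2/3,3)$ and small $\tau$, the design settles at

$$u=3-\frac19\sqrt{\frac{2\tau}{1+d}}+o(\sqrt\tau).$$

The primal residual and the design increment tend to zero with $\tau$, and the solver converges locally at the final design. Nevertheless, the reduced gradient tends to $-d/9$, and the minimizer of (1) is arbitrarily far away as $d\to1/3$.

## 7 Conclusion and Outlook

For analytic problems with a simple supercritical period doubling of the solver, and under the regularity and capturing conditions of Section 2, the full step one-shot iteration treats the stability of the solver as an additional inequality constraint. For small design steps and almost every nearby start, it approaches a KKT point of the problem with this constraint up to $O(\tau^{1/2})$ in the design, and its two residuals reveal the multiplier. A stopping test based only on the primal residual and the design increment can therefore accept a design that is far from optimal for (1). With the modifications of Section 6, the same mechanism imposes a prescribed contraction rate when the dominant eigenvalue is real and simple.

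The results are asymptotic in $\tau$, and the bound $\tau_0$ depends on the starting point. They do not cover starts deep inside the stable region or several critical eigenvalues at once. For a complex pair of eigenvalues, Section 3 shows that the unmodified iteration need not produce the gradient of the spectral radius. It remains open whether an equally cheap modification can restore the correspondence in that case.
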